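\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathcal D}
\newcommand{\game}{\mathcal G}
\newcommand{\prob}{\mathcal P}
\newcommand{\class}{\mathcal C}
\newcommand{\reach}{\mathtt{Reach}(\top)}
\newcommand{\val}{\mathtt{val}}
\newcommand{\gift}{\mathtt{gift}}
\newcommand{\act}{\mathtt{act}}
\newcommand{\upd}{\mathtt{upd}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\begin{document}
\title{What Optimal Strategies Must Remember\\ in Stochastic Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{What Optimal Strategies Must Remember}
\institute{}
\maketitle

\begin{abstract}
In a concurrent stochastic reachability game, Max may need memory to attain his best guarantee exactly. We determine what he must store, allowing both players countably many actions. If the state space is finite, an optimal strategy with finitely many possible memory modes at each stage can be replaced by a memoryless one. So a step counter, finite private memory and the full sequence of visited states do not help. If the state space is countable and the transitions are tight (for instance, if Min's action sets are finite), optimal strategies, where they exist, need to change their memory only once. Without tightness, no bound on the number of changes suffices.
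\end{abstract}

\section{Introduction}

\paragraph{Background.}
In a concurrent stochastic game~\cite{Shapley,Everett}, two players repeatedly pick actions at the same time, and each pair of actions determines a distribution over next states. Under a \emph{reachability objective}, Max wants to visit a target with high probability and Min wants to prevent this. Max need not have an optimal strategy, even if there are finitely many states and actions. The standard example is the \emph{snowball game}~\cite{Everett,KumarShiau}, where he can guarantee every probability below~$1$, but not~$1$.

Bordais, Bouyer and Le Roux~\cite{BBL} proved that in finite games one memoryless strategy is optimal from all states that admit an optimal strategy. Kiefer, Mayr, Shirmohammadi and Totzke~\cite{KMST} extended this to countably many Max actions. They also gave two examples showing that the statement fails if either Min's action sets or the state space are infinite.

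Both examples rest on what they call \emph{gifts}: Min actions that raise the expected value. After a gift, Max can afford a small error, and he may have to accept one in order to reach the target at all. In both examples, one look at one gift tells him all he needs. In general, however, Min can make ever smaller gifts for ever, and Max seems to have to keep track of them~\cite[Section~7]{KMST}. Indeed, in countable concurrent games with finite action sets, a step counter plus finite private memory is not enough for optimal play~\cite{DGA}.

\paragraph{Our contribution.}
We ask \emph{what Max has to record about Min's gifts, and how often}. Both players may have countably many actions. Optimality refers to Max's best guarantee, which is the value whenever the game has one.

\begin{enumerate}
\item \emph{With finitely many states, a bounded amount of information per step does not help} (Theorem~\ref{thm:finite}). Call a strategy \emph{finitary} if at each stage only finitely many memory modes are possible. The memory may be private and randomized, and may grow with time. If the state space is finite, one memoryless strategy is optimal from every state that admits an optimal finitary strategy.

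\item \emph{In tight games, one integer, written once, is enough} (Theorem~\ref{thm:switch}). A game is \emph{tight} if, for each state and Max action, the successor distributions that Min can produce form a tight family. This covers all finite-state games, all finitely branching games, and all games with finite Min action sets. In such games, wherever Max has an optimal strategy, he has one that starts with a memoryless strategy and switches to another memoryless strategy at most once.

\item \emph{Without tightness there is no such bound} (Theorem~\ref{thm:lower}). For every $k$, some game requires exactly $k+1$ switches. A single infinitely branching Min state can make every bounded number of switches insufficient.
\end{enumerate}

Strategies in~\cite{BBL} observe only the visited states, so they are finitary. In that model, our first result removes the finiteness assumption on the action sets of \emph{both} players. In particular, the finite-state counterexample of~\cite{KMST} depends on Max observing actions. The first result also applies to robust Markov decision processes (Corollary~\ref{cor:robust}). We know of no earlier upper bound like the second one for countable concurrent games, even with finite action sets. Our constructions give back the theorem of~\cite{KMST} (Remark~\ref{rem:recover}). All proofs are self-contained.

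\section{Preliminaries}

For a countable set $Q$, let $\dist(Q)$ be the set of probability distributions on~$Q$, with the topology of the $\ell_1$-norm $\|\cdot\|$. For bounded $f:Q\to\R$ put $\sca qf=\sum_t q(t)f(t)$. This is continuous in~$q$. A set $P\subseteq\dist(Q)$ is \emph{tight} if for every $\eta>0$ some finite $F\subseteq Q$ satisfies $q(F)\ge1-\eta$ for all $q\in P$. Equivalently, the closure of $P$ is compact.

\subsection*{Stochastic Games}
A \emph{game} $\game$ has a countable set $S$ of states, including two distinct absorbing states $\top$ and~$\bot$. At $s\in S$, Max and Min have nonempty countable action sets $A(s)$ and $B(s)$, and actions $a,b$ yield a distribution $p(s,a,b)\in\dist(S)$. For a \emph{mixed action} $\alpha\in\dist(A(s))$ put $p(s,\alpha,b)=\sum_a\alpha(a)p(s,a,b)$.

The game is \emph{tight} if $\{p(s,a,b)\mid b\in B(s)\}$ is tight for all $s$ and $a\in A(s)$. A mixed action puts all but an arbitrarily small weight on finitely many actions. Hence, in a tight game, the set
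\[
P(s,\alpha)\ =\ \text{the closure of }\{p(s,\alpha,b)\mid b\in B(s)\}
\]
is compact for all $s$ and $\alpha$.

\subsection*{Strategies and Memory}
A \emph{step} is a tuple $(s,a,b,t)$ with $a\in A(s)$, $b\in B(s)$ and $t\in S$. A \emph{history} is a sequence $h=s_0a_0b_0s_1\cdots s_n$ of $n\ge0$ consecutive steps. A \emph{strategy} maps each history to a mixed action at its last state. It is \emph{memoryless} if it depends on that state only. We write $\Sigma$ for the set of Max strategies and $\pi$ for Min strategies. The \emph{residual} of $\sigma\in\Sigma$ after $s,a,b$ is the strategy $\sigma^{sab}(h)=\sigma(sab\,h)$.

An \emph{observation function} $o$ assigns a signal to every step. An \emph{$o$-strategy} depends only on the states of the history and the signals of its steps. If $o$ is the identity, this is no restriction. If $o$ is constant, Max sees only states.

A \emph{memory-based} Max strategy $\sigma$ has a countable set $M$ of modes, an initial distribution $\mu_0\in\dist(M)$, mixed actions $\act(m,s)\in\dist(A(s))$ and updates $\upd(m,s,a,b,t)\in\dist(M)$. Min does not see the mode. As usual, $\sigma$ is equivalent to the strategy that plays the conditional distribution of the next action given the history. We write $\sigma[\mu]$ or $\sigma[m]$ for $\sigma$ with initial distribution $\mu$ or initial mode~$m$.

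Let $M_0$ be the support of $\mu_0$, and let $M_{n+1}$ consist of the modes to which some mode in $M_n$ can be updated on some step. We call $\sigma$ \emph{finitary} if every $M_n$ is finite. Strategies with a step counter and finite private memory are finitary. If $S$ is finite, so are all strategies that depend only on the sequence of states. If Max's action sets are finite as well, he may also remember all his own actions.

A \emph{run} of $\sigma$ is an infinite sequence of consecutive steps, annotated with modes, in which the initial mode and every Max action, successor state and update have positive probability. A \emph{switch} is a step at which the mode changes. We say that $\sigma$ has \emph{at most $k$ switches} if this holds for each of its runs.

\subsection*{Value and Optimality}
A state $s$ and strategies $\sigma,\pi$ induce a probability measure $\prob_{s,\sigma,\pi}$ on plays. Let $\reach$ be the event that $\top$ is visited. Define
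\[
\gamma(\sigma,s)=\inf_\pi\prob_{s,\sigma,\pi}(\reach)
\qquad\text{and}\qquad
\val(s)=\sup_\sigma\gamma(\sigma,s).
\]
We say that $\sigma$ \emph{guarantees} $\gamma(\sigma,s)$ from~$s$. It is \emph{$\eps$-optimal} from $s$ if $\gamma(\sigma,s)\ge\val(s)-\eps$, and \emph{optimal} if this holds with $\eps=0$. Strictly speaking, $\val$ is the lower value. It equals the upper value if at each state one action set is finite~\cite[Theorem~11]{FPS20}, but we do not need this.

\section{Certificates for Reachability}

This section puts some classical facts into the form we need. For $f:\Sigma\times S\to[0,1]$ define
\[
(Tf)(\sigma,s)\ =\ \inf_{b\in B(s)}\ \sum_{a,t}\sigma(s)(a)\,p(s,a,b)(t)\,f(\sigma^{sab},t).
\]

\begin{lemma}\label{lem:T}
We have $T\gamma=\gamma$. If $Tf\le f$ and $f(\cdot,\top)=1$, then $\gamma\le f$.
\end{lemma}
\begin{proof}
The first claim follows by conditioning on the first step, since Min can choose her continuation separately after each such step.

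For the second, fix $\sigma$, $s_0$ and $\eta>0$. Let $s_n$ be the state and $\sigma_n$ the iterated residual of $\sigma$ after $n$ steps. At that point let Min choose an action that comes within $\eta2^{-n-1}$ of the infimum in $(Tf)(\sigma_n,s_n)$. Then the expectation of $f(\sigma_n,s_n)$ is at most $f(\sigma,s_0)+\eta$ for all $n$. It is also at least the probability that $s_n=\top$. Let $n\to\infty$ and $\eta\to0$.
\qed
\end{proof}

We will restrict and modify Max's choices, so an abstract setting is convenient. An \emph{arena} $X$ on a countable set $Q\ni\top$ assigns to each $s\in Q$ a nonempty family $X(s)$ of \emph{moves}. A move is a nonempty compact subset of $\dist(Q)$; think of Max choosing the move and Min choosing one of its elements. Put
\[
(\Phi_Xf)(s)\ =\ \sup_{P\in X(s)}\ \min_{q\in P}\ \sca qf .
\]
A \emph{supersolution} is a function $f:Q\to[0,1]$ with $f(\top)=1$ and $\Phi_Xf\le f$. A \emph{certificate} is a finitely supported function $u:Q\to[0,1]$ with $u(\top)=1$ such that every $s\ne\top$ in its support has a move $P_s\in X(s)$, called a \emph{witness}, with
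\[
\sca qu>u(s)\qquad\text{for all }q\in P_s.
\]
The use of strict inequalities to certify lower bounds is due to Everett~\cite{Everett}.

\begin{lemma}\label{lem:cert}
Every arena $X$ has a least supersolution $v_X$. Every certificate is bounded above by $v_X$, and some nondecreasing sequence of certificates converges pointwise to~$v_X$.
\end{lemma}
\begin{proof}
Let $u$ be a certificate and $f$ a supersolution. If $u\not\le f$, then $u-f$ attains a positive maximum $d$ at some $s\ne\top$ in the support of~$u$. Some $q\in P_s$ has $\sca qf\le f(s)$. This gives $\sca q{u-f}>d$, which is impossible. So $u\le f$.

The indicator of $\top$ is a certificate, and so is the maximum of two certificates. As $Q$ is countable, the supremum $v$ of all certificates is the limit of a nondecreasing sequence of certificates~$u_n$. It remains to prove $\Phi_Xv\le v$.

Otherwise there are $s\ne\top$, $P\in X(s)$ and $r$ with $\min_{q\in P}\sca qv>r>v(s)$. The relatively open sets $\{q\in P\mid\sca q{u_n}>r\}$ increase and cover $P$. By compactness one of them equals~$P$. For this $n$, raising $u_n(s)$ to $r$ yields a certificate, with witness $P$ at $s$ and the old witnesses elsewhere. This contradicts $r>v(s)$.
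\qed
\end{proof}

A tight game $\game$ defines the arena $X_\game(s)=\{P(s,\alpha)\mid\alpha\in\dist(A(s))\}$. For a memoryless strategy $\rho$ in such a game, Lemma~\ref{lem:T} gives
\begin{equation}\label{eq:memoryless}
\gamma(\rho,s)\ =\ \min_{q\in P(s,\rho(s))}\sca q{\gamma(\rho,\cdot)} .
\end{equation}
The next proposition is the version for tight games of a well-known fact~\cite{Everett,Secchi,FPS20,KMST}.

\begin{proposition}\label{prop:eps}
Suppose that $\game$ is tight. Then $\val=v_{X_\game}$. For every $\eps>0$ and every finite $F\subseteq S$, some memoryless strategy is $\eps$-optimal from all states in~$F$.
\end{proposition}
\begin{proof}
Write $v=v_{X_\game}$. Lemma~\ref{lem:T} with $f(\sigma,s)=v(s)$ gives $\val\le v$. Let $u$ be a certificate, and let $\rho$ be a memoryless strategy that plays its witnesses. In the arena whose only moves are the $P(s,\rho(s))$, the function $u$ is a certificate, and $\gamma(\rho,\cdot)$ is a supersolution by~\eqref{eq:memoryless}. Thus $\gamma(\rho,\cdot)\ge u$. Both claims follow, since certificates approximate~$v$.
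\qed
\end{proof}

\section{Optimal Reachability with Finitely Many States}\label{sec:finite}

\begin{theorem}\label{thm:finite}
Suppose that $S$ is finite; the action sets of both players may be countably infinite. For every $\eps>0$ there is a memoryless Max strategy that is $\eps$-optimal from every state, and optimal from every state from which some finitary strategy is optimal.
\end{theorem}

The word ``finitary'' cannot be deleted: in the finite-state example of~\cite[Section~6]{KMST}, Max must remember which of infinitely many actions Min played. When both action sets are infinite, it cannot even be replaced by ``ignoring Min's actions''.

\begin{example}
Let $s_1$ be the initial state of the snowball game, which has value $1$ and no optimal strategy. Add a state $s_0$ with Max actions $a_n$ and Min actions $b_n,c_n$ for $n\ge1$. The transitions are as follows, with all remaining mass going to~$\bot$.
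\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}l}
actions & successor & probability\\ \hline
$a_n,c_n$ & $\top$ & $1-2^{-n-1}$\\
$a_m,c_n$ with $m\ne n$ & $\top$ & $1/2-2^{-n-1}$\\
$a_n,b_n$ & $s_1$ & $1/2+2^{-n}$\\
$a_m,b_n$ with $m\ne n$ & $\top$ & $1/2$
\end{tabular}
\end{center}
A mixed action $\alpha$ obtains $(1+\alpha(a_n)-2^{-n})/2$ against $c_n$. So $\val(s_0)\le1/2$, and guaranteeing $1/2$ forces $\alpha(a_n)=2^{-n}$ for all~$n$. Max does guarantee $1/2$ if he plays this $\alpha$ and follows $a_n$ by a $2^{-n}$-optimal memoryless strategy at~$s_1$. He never looks at Min's actions. A memoryless strategy, in contrast, guarantees a fixed $r<1$ at~$s_1$. It fails against $b_n$ once $(1/2+2^{-n})r<1/2$.
\qed
\end{example}

We turn to the proof of Theorem~\ref{thm:finite}. Let $W$ be the set of states from which some finitary strategy is optimal. It contains $\top$ and~$\bot$. Define
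\[
\gift(s,\alpha,b)\ =\ \sca{p(s,\alpha,b)}{\val}-\val(s).
\]
The proof in~\cite{KMST} uses that positive gifts are bounded away from zero. Here they are not. We show instead that Max can make them at least proportional to the risk of leaving~$W$. Call $\alpha\in\dist(A(s))$ \emph{covered} at $s$ if there is $c>0$ with
\begin{equation}\label{eq:covered}
\gift(s,\alpha,b)\ \ge\ c\cdot p(s,\alpha,b)(S\setminus W)\qquad\text{for all }b\in B(s).
\end{equation}
An average of finitely many covered actions is covered. We first show that covered actions exist on $W$, and then that they suffice to make progress.

Given a finitary strategy $\sigma$, a state $t$ and a vector $\nu\in\R_{\ge0}^{M_n}$, put
\[
L(\nu,t)\ =\ \sup_\pi\ \sum_m\nu(m)\bigl(\val(t)-\prob_{t,\sigma[m],\pi}(\reach)\bigr).
\]
The function $L(\cdot,t)$ is positively homogeneous and $1$-Lipschitz. If $\nu$ is a distribution, then $L(\nu,t)=\val(t)-\gamma(\sigma[\nu],t)$. In particular $L\ge0$. Define linear maps $K_{s,b,t}:\R^{M_n}\to\R^{M_{n+1}}$ by
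\[
K_{s,b,t}\,\mu\ =\ \sum_{m,a}\mu(m)\,\act(m,s)(a)\,p(s,a,b)(t)\,\upd(m,s,a,b,t).
\]
They give the joint distribution of the next state and mode when Min plays $b$ at~$s$. By the triangle inequality,
\begin{equation}\label{eq:contract}
\sum_t\|K_{s,b,t}\,\xi\|\ \le\ \|\xi\|\qquad\text{for all }\xi\in\R^{M_n}.
\end{equation}

\begin{lemma}\label{lem:covered}
Let $\sigma$ be finitary, let $\mu\in\dist(M_n)$, and suppose that $\sigma[\mu]$ is optimal from~$s$. Then $\alpha=\sum_m\mu(m)\act(m,s)$ is covered at $s$, and
\begin{equation}\label{eq:budget}
\sum_tL(K_{s,b,t}\,\mu,t)\ \le\ \gift(s,\alpha,b)\qquad\text{for all }b\in B(s).
\end{equation}
\end{lemma}
\begin{proof}
We have $\|K_{s,b,t}\,\mu\|=p(s,\alpha,b)(t)$. Min can play $b$ and then, on arrival at $t$, a strategy that nearly attains the supremum in $L(K_{s,b,t}\,\mu,t)$. Since $\sigma[\mu]$ is optimal,
\[
\val(s)\ \le\ \sum_t\bigl(p(s,\alpha,b)(t)\,\val(t)-L(K_{s,b,t}\,\mu,t)\bigr).
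\]
This is~\eqref{eq:budget}.

For $\nu\in\dist(M_{n+1})$ the strategy $\sigma[\nu]$ is finitary, so $L(\nu,t)>0$ for $t\notin W$. As $\dist(M_{n+1})$ is compact and $S$ is finite, there is $c>0$ with $L(\nu,t)\ge c\|\nu\|$ for all $t\notin W$ and $\nu\in\R_{\ge0}^{M_{n+1}}$. Now \eqref{eq:budget} implies~\eqref{eq:covered}.
\qed
\end{proof}

Next we rule out that Min stalls the play by ever smaller gifts. The idea is that the reactions of a finitary strategy to vanishing gifts have a limit point. This limit point is again optimal, so Min can stall it in the same way.

\begin{lemma}\label{lem:escape}
Let $C\subseteq W\setminus\{\top\}$ be a nonempty set on which $\val$ is constant and positive. Then there are $s\in C$ and a covered action $\alpha$ at $s$ with $\inf_bp(s,\alpha,b)(S\setminus C)>0$.
\end{lemma}
\begin{proof}
Suppose not. Fix $s_0\in C$ and a finitary strategy $\sigma$ that is optimal from~$s_0$. Define closed cones
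\[
O_n(t)=\begin{cases}\{\nu\in\R_{\ge0}^{M_n}\mid L(\nu,t)=0\}&\text{if }t\in C,\\ \{0\}&\text{if }t\notin C,\end{cases}
\]
and let $d_n(\nu,t)$ be the distance from $\nu$ to $O_n(t)$. We claim that
\begin{equation}\label{eq:distance}
\inf_{b}\sum_td_{n+1}(K_{s,b,t}\,\mu,t)\ \le\ d_n(\mu,s)\qquad\text{for all }s\in C,\ \mu\in\R_{\ge0}^{M_n}.
\end{equation}
By~\eqref{eq:contract}, replacing $\mu$ by a nearest point of $O_n(s)$ changes the left side by at most $d_n(\mu,s)$. So it suffices to show that the left side vanishes for $\mu\in O_n(s)$. This is clear for $\mu=0$, and otherwise we may scale to $\|\mu\|=1$.

The mixed action $\alpha$ of Lemma~\ref{lem:covered} is covered. By our assumption there are actions $b_k$ with $p(s,\alpha,b_k)(S\setminus C)\to0$. As $\val$ is constant on $C$, also $\gift(s,\alpha,b_k)\to0$. Since $S$ and $M_{n+1}$ are finite, we may pass to a subsequence along which $K_{s,b_k,t}\,\mu$ converges to some $\nu_t$ for every~$t$. For $t\notin C$ we have $\nu_t=0$. For $t\in C$, inequality~\eqref{eq:budget} and continuity give $L(\nu_t,t)=0$. Thus $\nu_t\in O_{n+1}(t)$ for all $t$, which proves~\eqref{eq:distance}.

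We now define a Min strategy on the state sequences $w=s_0\cdots s_n$ that stay in~$C$. Put $\mu_{s_0}=\mu_0$. Given $\mu_w$, let Min play an action $b$ with
\[
\sum_td_{n+1}(K_{s_n,b,t}\,\mu_w,t)\ \le\ d_n(\mu_w,s_n)+\eta\,2^{-n-1}|C|^{-n},
\]
where $0<\eta<\val(s_0)$, and put $\mu_{wt}=K_{s_n,b,t}\,\mu_w$. Then $\mu_w(m)$ is the probability that the play starts with the states $w$ and that the mode at stage $n$ is~$m$.

Let $D_n$ be the sum of $d_n(\mu_w,s_n)$ over the $|C|^n$ sequences $w$ with $n$ steps. Let $x_n$ be the probability of being outside $C$ for the first time at stage~$n$. Since $d_{n+1}(\nu,t)=\|\nu\|$ for $t\notin C$, summing over $w$ gives
\[
D_{n+1}+x_{n+1}\ \le\ D_n+\eta\,2^{-n-1}.
\]
Optimality of $\sigma$ gives $D_0=0$. So the play leaves $C$ with probability at most $\eta<\val(s_0)$. As $\top\notin C$, this contradicts optimality.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
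For each set $C$ as in Lemma~\ref{lem:escape}, fix a state $s_C$ and an action $\alpha_C$ provided by that lemma. For $s\in W$, let $\rho(s)$ be the average of one covered action from Lemma~\ref{lem:covered} and all $\alpha_C$ with $s_C=s$. Then $\rho(s)$ is covered, and
\begin{equation}\label{eq:exit}
q(S\setminus C)>0\qquad\text{for all such $C$ and all }q\in P(s_C,\rho(s_C)).
\end{equation}
Decrease $\eps$ so that \eqref{eq:covered} holds with $c=\eps$ for all $s\in W$ and $\alpha=\rho(s)$.

The game is tight because $S$ is finite. By Lemma~\ref{lem:cert} and Proposition~\ref{prop:eps}, $X_\game$ has a certificate $u_0$ with $\val-\eps\le u_0\le\val$. Outside $W$, let $\rho$ play a witness of $u_0$ where $u_0$ is positive, and anything elsewhere. Put $u=\val$ on $W$ and $u=u_0$ outside~$W$. For all $q\in P(s,\rho(s))$ we have
\begin{align}
\sca qu&\ \ge\ \sca q\val-\eps\,q(S\setminus W)\ \ge\ u(s)&&\text{if }s\in W,\label{eq:in}\\
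\sca qu&\ \ge\ \sca q{u_0}\ >\ u(s)&&\text{if }s\notin W\text{ and }u(s)>0.\label{eq:out}
\end{align}

It suffices to prove $y\ge u$, where $y=\gamma(\rho,\cdot)$. Suppose that $d=\max(u-y)$ is positive. Let $E$ be the set of states with $u-y=d$, and let $C\subseteq E$ consist of those with the largest~$u$. Then $\top\notin C$, and $u$ is positive on~$C$.

Take $s\in C$. By~\eqref{eq:memoryless}, some $q\in P(s,\rho(s))$ has $\sca qy=y(s)$. By \eqref{eq:in} and~\eqref{eq:out},
\[
d\ \ge\ \sca q{u-y}\ \ge\ u(s)-y(s)\ =\ d.
\]
So $q(E)=1$ and $\sca qu=u(s)$. These two facts give $q(C)=1$. By~\eqref{eq:out}, the second also gives $s\in W$. As $s\in C$ was arbitrary, $C$ is a set as in Lemma~\ref{lem:escape}, and the case $s=s_C$ contradicts~\eqref{eq:exit}.
\qed
\end{proof}

An \emph{$s$-rectangular robust Markov decision process}~\cite{WKR} has finite sets $S$ and $A(s)$, and a nonempty uncertainty set $U(s)\subseteq\dist(S)^{A(s)}$ for each state. We let nature pick an element of $U(s)$ afresh at every stage, knowing the past but not the current action. A policy sees the states and its own actions.

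\begin{corollary}\label{cor:robust}
In such a process with a reachability objective, some memoryless randomized policy is optimal from every state that admits an optimal policy. The uncertainty sets need not be convex or closed.
\end{corollary}
\begin{proof}
Let $B(s)$ be a countable dense subset of $U(s)$. Nature can approximate her choice at stage $n$ within $\eta2^{-n}$ by an element of $B(s)$, for any $\eta>0$. So restricting her to $B(s)$ leaves the guarantee of every policy unchanged. All policies are finitary, and Theorem~\ref{thm:finite} applies.
\qed
\end{proof}

\section{Optimal Reachability with One Switch}\label{sec:switch}

From now on the state space may be countably infinite.

\begin{theorem}\label{thm:switch}
Suppose that $\game$ is tight. Let $o$ be an observation function and $\eps>0$. Max has an $o$-strategy with at most one switch that is $\eps$-optimal from every state, and optimal from every state from which some $o$-strategy is optimal. Its initial mode is fixed and its updates are deterministic.
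\end{theorem}

With $o$ the identity, this applies to arbitrary optimal strategies. The switch cannot be avoided, since both counterexamples in~\cite[Section~6]{KMST} are tight.

After a gift, Max can turn to a nearly optimal memoryless strategy, as he does in those examples. The difficulty lies before the gift. There he needs a single memoryless strategy that loses nothing and still makes progress from infinitely many states. The next lemma supplies it. Its proof fixes moves on growing finite sets, a technique of Ornstein~\cite{Ornstein}.

\begin{lemma}\label{lem:select}
Let $X$ be an arena, let $v=v_X$, and suppose that
\begin{equation}\label{eq:noloss}
\sca qv\ \ge\ v(s)\qquad\text{for all }s,\ P\in X(s)\text{ and }q\in P.
\end{equation}
Then one can keep a single move at each state so that the resulting arena still has least supersolution~$v$.
\end{lemma}
\begin{proof}
Let $u$ be a certificate with support~$F$. Obtain $X'$ from $X$ by keeping only a witness $P_s$ at each $s\in F\setminus\{\top\}$. We first show that $w=v_{X'}$ equals~$v$.

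Since $v$ is a supersolution of $X'$, we have $w\le v$. Put $d=\max_{s\in F}(v(s)-w(s))$ and $f=\min(v,w+d)$. On $F$ we have $\Phi_Xf\le\Phi_Xv\le v=f$. Outside $F$ the two arenas agree, so there
\[
\Phi_Xf\ \le\ \min(\Phi_Xv,\ \Phi_{X'}w+d)\ \le\ f.
\]
Thus $f$ is a supersolution of $X$. Hence $v-w\le d$ at \emph{all} states.

Suppose $d>0$. Among the $s\in F$ with $v(s)-w(s)=d$, choose one with the largest $u(s)$. Then $s\ne\top$, and some $q\in P_s$ has $\sca qw\le w(s)$. By~\eqref{eq:noloss}, $\sca q{v-w}\ge d$, so $v-w=d$ on the support of~$q$. Since $\sca qu>u(s)$, this support contains a state $t$ with $u(t)>u(s)$. Then $t\in F$, contrary to the choice of~$s$. So $d=0$ and $w=v$.

Now iterate, starting with $X_0=X$ and an enumeration of the states. Choose a certificate $u_n$ of $X_{n-1}$ with $u_n\ge v-1/n$ on the first $n$ states, and use it as above to obtain~$X_n$. Each $X_n$ has least supersolution $v$ and satisfies~\eqref{eq:noloss}. The family of moves at a state either never changes or becomes a singleton for good. So at each state we can keep a move that belongs to all~$X_n$. In the resulting arena, $v$ is a supersolution and every $u_n$ is a certificate. Lemma~\ref{lem:cert} finishes the proof.
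\qed
\end{proof}

We apply the lemma to an arena whose moves are the first steps of optimal strategies. Such a move specifies a mixed action, and also how much Max may lose after each outcome.

\begin{proof}[of Theorem~\ref{thm:switch}]
Let $\class\subseteq\Sigma$ be any nonempty set that is closed under residuals. For the theorem we take the set of $o$-strategies. In this proof, $W$ is the set of states from which some strategy in $\class$ is optimal. It contains $\top$ and~$\bot$.

\emph{The arena.} Let $s\in W$ and let $\tau\in\class$ be optimal from~$s$. The \emph{loss} of $\tau$ at a step $(s,a,b,t)$ is $\val(t)-\gamma(\tau^{sab},t)\ge0$. If it is zero, then $t\in W$. Define $r(s,\tau,b)\in\dist(W)$ by the following experiment. Draw $a$ from $\tau(s)$ and $t$ from $p(s,a,b)$. If the loss is zero, return~$t$. Otherwise return $\top$ with probability $\gamma(\tau^{sab},t)$, and $\bot$ with the remaining probability.

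For $t\ne\top,\bot$ we have $r(s,\tau,b)(t)\le p(s,\tau(s),b)(t)$. So the closure $R(s,\tau)$ of $\{r(s,\tau,b)\mid b\in B(s)\}$ is compact. Let $X$ be the arena on $W$ whose moves at $s$ are these sets $R(s,\tau)$.

\emph{Its least supersolution is $\val$.} By Lemma~\ref{lem:T},
\begin{equation}\label{eq:exact}
\inf_b\sca{r(s,\tau,b)}{\val}\ =\ (T\gamma)(\tau,s)\ =\ \gamma(\tau,s)\ =\ \val(s).
\end{equation}
So $\val$ is a supersolution of $X$. Thus $v_X\le\val$ on $W$, and in particular $v_X(\bot)=0$. For the converse, define on $\Sigma\times S$
\[
f(\tau,s)=\begin{cases}v_X(s)&\text{if $\tau\in\class$ and $\tau$ is optimal from $s$},\\ \gamma(\tau,s)&\text{otherwise}.\end{cases}
\]
Then $f\le\gamma$ and $f(\cdot,\top)=1$. In the first case,
\[
(Tf)(\tau,s)\ =\ \inf_b\sca{r(s,\tau,b)}{v_X}\ \le\ v_X(s)\ =\ f(\tau,s).
\]
In the second case, $(Tf)(\tau,s)\le(T\gamma)(\tau,s)=f(\tau,s)$. Lemma~\ref{lem:T} gives $\gamma\le f$, and hence $\val\le v_X$ on~$W$.

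By~\eqref{eq:exact}, Lemma~\ref{lem:select} now applies. We obtain strategies $\tau_s\in\class$, optimal from $s\in W$, such that the arena $Y$ with $Y(s)=\{R(s,\tau_s)\}$ has least supersolution~$\val$.

\emph{The strategy.} For $t\in S$ and $k\in\N$, Proposition~\ref{prop:eps} gives a memoryless strategy $\rho_{t,k}$ that is $2^{-k}$-optimal from~$t$. Our strategy $\sigma$ has initial mode $0$ and further modes $(t,k)$.
\begin{itemize}
\item In mode $(t,k)$ it plays $\rho_{t,k}$ and never switches.
\item In mode $0$ at $s\in W$ it plays $\tau_s(s)$. Let $\ell$ be the loss of $\tau_s$ at the step $(s,a,b,t)$ that occurs. If $\ell=0$, it stays in mode~$0$. Otherwise it switches to $(t,k)$, where $k$ is least with $2^{-k}\le\ell$.
\item In mode $0$ at $s\notin W$ it plays $\rho_{s,k}(s)$ and switches to $(s,k)$, where $k$ is least with $2^{-k}\le\eps$.
\end{itemize}
Clearly $\sigma$ has at most one switch and is $\eps$-optimal from all $s\notin W$. Write $y=\gamma(\sigma,\cdot)$. After a step from $s\in W$ to $t$ with loss zero, $\sigma$ guarantees $y(t)$. After a step with loss $\ell>0$, it guarantees at least $\val(t)-\ell=\gamma(\tau_s^{sab},t)$. Since $y(\top)=1$ and $y(\bot)=0$, Lemma~\ref{lem:T} gives
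\begin{equation}\label{eq:verify}
y(s)\ \ge\ \inf_b\sca{r(s,\tau_s,b)}{y}\qquad\text{for all }s\in W.
\end{equation}
So $y$ is a supersolution of $Y$, and $y\ge\val$ on~$W$.

Finally, let $\class$ be the set of $o$-strategies. Consider two steps from $s\in W$ to $t$ with the same signal. The two residuals of $\tau_s$ agree on all histories that start at $t$, so the steps have the same loss. Hence $\sigma$ is an $o$-strategy.
\qed
\end{proof}

Call a strategy \emph{subgame-optimal} if it and all its iterated residuals are optimal from every state.

\begin{corollary}\label{cor:noswitch}
Suppose that $\game$ is tight.
\begin{enumerate}
\item One memoryless strategy guarantees $1$ from all states from which some strategy does.
\item If Max has a subgame-optimal strategy, then he has a memoryless strategy that is optimal from every state.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases the strategy $\sigma$ above stays in mode $0$ when started at the states concerned. For (1), take $\class=\Sigma$, and let $s\in W$ have value~$1$. Since $(T\gamma)(\tau_s,s)=1$, every step from $s$ that has positive probability under $\tau_s(s)$ satisfies $\gamma(\tau_s^{sab},t)=1$. So its loss is zero, and $t\in W$ has value~$1$. For (2), let $\class$ be the set of subgame-optimal strategies. Then $W=S$ and all losses are zero.
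\qed
\end{proof}

\begin{remark}\label{rem:recover}
Suppose that $S$ and Min's action sets are finite, and take $\class=\Sigma$. Each of the finitely many pairs $(s,b)$ with $s\in W$ has an expected loss under~$\tau_s$. If it is zero, a switch has probability zero. Let $\eta>0$ be a lower bound on all positive expected losses. Merge the modes $(t,k)$ into one mode that plays a memoryless strategy which is $\eta$-optimal from all states. For every pair $(s,b)$, the expected error after switching is then at most the expected loss, so \eqref{eq:verify} still holds. Thus a strategy with two modes is optimal from all of $W$, and Theorem~\ref{thm:finite} yields the main theorem of~\cite{KMST}.
\end{remark}

\section{Games That Need Many Switches}

Theorem~\ref{thm:switch} fails without tightness, even if switches are private and randomized.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For every $k\in\N$ there is a game with a state of positive value from which some strategy with at most $k+1$ switches is optimal, while every strategy with at most $k$ switches guarantees~$0$.
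\item There is a game with a state $e$ from which Max can guarantee~$1$, but every memory-based strategy that does so has a run with infinitely many switches. All states other than $e$ have finitely many actions and successors.
\end{enumerate}
\end{theorem}

We use the Big Match on $\N$ of Nowak and Raghavan~\cite{NR}. The idea of letting Min choose its starting position is taken from~\cite{DGA}. A \emph{test} has an entry $e$, states $c_1,c_2,\ldots$, and exits $\mathit{win}$ and $\mathit{lose}$. At $e$, Min moves to a state $c_x$ of her choice. At $c_i$, Max picks a row and Min a column of the following table, where $c_0=\mathit{win}$.
\begin{center}
\begin{tabular}{c|@{\quad}c@{\quad}c}
 & up & down\\ \hline
go & $c_{i+1}$ & $c_{i-1}$\\
stop\ \ & $\mathit{win}$ & $\mathit{lose}$
\end{tabular}
\end{center}
Part (a) of the next lemma is the strategy of Blackwell and Ferguson~\cite{BF}. Part (b) extends the argument of~\cite{NR} to mixtures.

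\begin{lemma}\label{lem:test}
\textup{(a)} For each $x$, Max has a memoryless strategy under which the play from $c_x$ almost surely exits the test, and reaches $\mathit{win}$ with probability at least~$1/4$.

\textup{(b)} Suppose that at $e$ Max secretly draws a memoryless strategy according to a fixed distribution with countable support. For every $\eta>0$, Min can hold the probability of $\mathit{win}$ to at most~$\eta$.
\end{lemma}
\begin{proof}
(a) At $c_i$ with $n=x+1-i\ge0$, stop with probability $r=(n+1)^{-2}$. The play never passes $c_{x+1}$ and almost surely exits. Assign $n/(2n+2)$ to $c_i$, assign $1$ to $\mathit{win}$, and assign $0$ to $\mathit{lose}$. For $n\ge1$,
\[
(1-r)\,\frac{n+1}{2n+4}\ =\ \frac n{2n+2}\ =\ r+(1-r)\,\frac{n-1}{2n}.
\]
So the assigned numbers form a bounded submartingale, whatever Min does. It starts at~$1/4$.

(b) For $x>y\ge1$, let Min enter at $c_x$, play down $x-y$ times, and then play up for ever. A memoryless strategy that stops at $c_i$ with probability $f_i$ wins with probability at most
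\[
\min\Bigl(\ \prod_{i=y+1}^x(1-f_i),\ \ \sum_{i\ge y}f_i\ \Bigr).
\]
Let first $x\to\infty$ and then $y\to\infty$. The bound tends to zero, by the product if $\sum_if_i=\infty$ and by the sum otherwise. By dominated convergence, so does its average over Max's draw.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
(1) Put $k+1$ tests in series. Winning a test leads to the next one, winning the last leads to $\top$, and losing leads to~$\bot$. At a new initial state, Min either starts the first test or moves to $\top$ with probability $4^{-k-1}$ and to $\bot$ otherwise. If Max switches each time Min picks a starting position, he guarantees $4^{-k-1}$ by Lemma~\ref{lem:test}(a). This is optimal.

Let $\sigma$ have at most $k$ switches, and let $\eta>0$. Min starts the first test, and we define her behaviour test by test. Her behaviour in the earlier tests determines the distribution of Max's mode $m$, conditional on reaching the current entry. (If the entry has probability zero, she plays arbitrarily.) She applies Lemma~\ref{lem:test}(b) to the corresponding mixture of the strategies $\act(m,\cdot)$. Then the probability that Max wins this test without a switch is at most~$\eta$. Every run that reaches $\top$ wins some test without a switch. So $\top$ is reached with probability at most $(k+1)\eta$.

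(2) Take one test with $\mathit{win}=\top$ and $\mathit{lose}=e$. Using Lemma~\ref{lem:test}(a) in every round, Max guarantees $1$ from~$e$.

No memoryless strategy guarantees $1$ from $e$, since Min can apply Lemma~\ref{lem:test}(b) with $\eta=2^{-j-1}$ in round $j\ge1$. Nor does one guarantee $1$ from any~$c_i$. Indeed, if it never stops at a state $c_j$ with $j\ge i$, Min plays up for ever. Otherwise she plays up until the first state where it may stop, and plays down there. This leads to $e$ with positive probability.

Now let a memory-based strategy $\sigma$ guarantee $1$ from~$e$. Consider a finite prefix of a run from $e$ that ends in a state $s\ne\top$ and a mode~$m$. Min can give this prefix positive probability and continue as she likes. So $\sigma[m]$ guarantees $1$ from~$s$. The memoryless strategy $\act(m,\cdot)$ does not. Hence the prefix has an extension that contains another switch and ends outside~$\top$. Repeating this gives a run with infinitely many switches.
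\qed
\end{proof}

\section{Conclusion and Related Work}

In a tight game, Max need not keep an account of Min's gifts. He can play without memory until he may first afford an error, record that error bound and the current state, and ignore the past from then on. If the state space is finite, he can also do without this record, unless every optimal strategy has infinitely many possible modes at some fixed stage.

The closest results to Theorem~\ref{thm:finite} are those of~\cite{BBL,KMST} and of Flesch, Predtetchinski and Sudderth~\cite{FPS18}, who replace optimal strategies by stationary ones in positive stochastic games. All three assume, for the maximizer's result, finitely many states and finitely many Min actions. The last step of our proof examines the states where two functions differ most. This is a standard device in the analysis of value iteration~\cite{EKKW}. Heck et al.~\cite{Heck} combine it with an escape condition like that in Lemma~\ref{lem:escape}. They study $(s,a)$-rectangular robust processes, which are turn-based and have optimal policies.

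Theorem~\ref{thm:finite} depends on the objective. For limiting average payoffs, a finite game can have an optimal Markov strategy and no optimal stationary one~\cite{FTV}. Likewise, average-optimal policies in $s$-rectangular robust processes may need memory~\cite{GPV}.

For countable turn-based games with finite branching, optimal strategies can use a step counter and one bit~\cite{DGA}. That bound is incomparable with one switch, and it fails for concurrent games~\cite{DGA}. Lemma~\ref{lem:select} is a concurrent counterpart of a result of Kiefer, Mayr, Shirmohammadi and Wojtczak~\cite{KMSW} on finitely branching turn-based games in which Max has no value-decreasing transitions. Corollary~\ref{cor:noswitch}(1) was known for finite action sets~\cite{DGA}. The lower bounds of~\cite{DGA} for infinite branching concern finite memory and a step counter. Theorem~\ref{thm:lower} allows infinitely many modes and limits only how often they change.

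\end{document}
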